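# The Contact Rate Is the Local Capacity of a Generic One-Bit Proximity Sensor for Unstable Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent has controllable dynamics $x_{k+1}=Ax_k+Bu_k$ in $\mathbb R^n$, with every mode unstable. At each step it learns only whether it lies in an ellipsoid of known shape centered at an unknown landmark. We determine how fast it can recover its current state and the landmark from a sufficiently small initial uncertainty. The answer depends on the *contact rate* $\kappa$, the largest long-run fraction of time that a trajectory can spend on the boundary of the sensing region. For every such system and almost every ellipsoid, the optimal error exponent is exactly $\max\{\kappa-\log_2|\det A|,0\}/(2n)$. The same formula holds for a ball, for almost every system and landmark. If $\log_2|\det A|>\kappa$, then, with no genericity assumption, every algorithm has a positive error floor for almost every initial state. The contact rate is one exactly when the sensing region contains an equilibrium, and it takes every value $L/(L+1)$ in a planar family. We also give a system whose initial state can be recovered exponentially fast from a small prior, although no algorithm makes the current-state error vanish.

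## 1 Introduction

An agent that senses only its proximity to a landmark receives at most one bit per step. If its dynamics are unstable, these bits must offset a steady growth of uncertainty. Data-rate theorems describe this balance when the bits come from an encoder that we may design: for a system whose modes are all unstable, the critical rate is $\log_2|\det A|$ [11, 12]. A proximity sensor has no encoder. It asks the same question at every step, and the agent can make that question informative only by moving.

The use of feedback to make a fixed quantizer reveal the state goes back to Delchamps [4]. Adjustable quantizers were studied in [2], and bit rates for a prescribed estimation exponent in [8]. For fixed sensors, Li et al. [7] give necessary conditions in terms of directed information. Their sufficient conditions assume a smooth likelihood and take the information rate as given. These results do not say how much information an underactuated agent can draw from a given binary sensor.

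Specifically, let $x_{k+1}=Ax_k+Bu_k$, where $(A,B)$ is controllable and all eigenvalues of $A$ lie outside the unit circle. The measurement $y_k$ is $1$ if $x_k$ lies in an ellipsoid centered at the landmark $m$, and $0$ otherwise. Both $x_0$ and $m$ are unknown. The agent chooses its inputs from past measurements and must estimate $x_k$ and $m$.

Liberzon and Mitra [9] studied which configurations such sensors cannot distinguish. Yuceel, Liberzon and Mitra [13] then showed, for a sensing ball, that instability can make $x_0$ exactly recoverable. Their condition is sufficient only. It forces $\|A^k-I\|\le 1/2$ over a horizon proportional to the size of a covering of the sphere, which is exponential in $n$. The limit on the tolerable instability was left open.

We find this limit for recovery of the current state and the landmark from a small prior. An accurately localized agent learns something only when it is near the boundary of the sensing region, and an underactuated agent may be unable to stay there. Let $\kappa$ be the largest long-run frequency with which a trajectory can lie on the boundary. Our main result is that the optimal exponential rate of localization is

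$$
\frac{\max\{\kappa-\log_2|\det A|,\,0\}}{2n}.
$$

This holds for every system as above and almost every ellipsoid. For the ball of [13] it holds for almost every system and landmark. The upper bound needs no genericity. The matching algorithm also tolerates small bounded disturbances.

Our second result concerns the weaker objective of recovering $x_0$ alone, again from a small prior. Its threshold is $|\det A|=2$ if the sensing region contains an equilibrium. For almost every landmark and a sufficiently small sensing ball, it is $|\det A|^{\bar n}=2$, where $\bar n$ is the controllability index. In general, however, the two objectives have different thresholds. We give a system in which the current-state error can be kept bounded, so that $x_0$ is recovered, but cannot be driven to zero. With a designed encoder, bounded and vanishing errors have the same critical rate.

The algorithm combines zooming [2] with the Steiner potential that Liu, Paes Leme and Schneider [10] introduced for contextual search. The main new work is to show that contact trajectories of nearly maximal frequency can generically be chosen so that almost every contact yields almost a full useful bit.

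Section 2 introduces contact trajectories and the search procedure, and Section 3 states the problem. Section 4 proves the upper bound, Section 5 constructs the controller, and Section 6 combines them. Section 7 gives examples.

Our positive results are local, whereas [13] allows $x_0$ to be anywhere in the sensing ball, so they do not subsume that theorem. Remark 2 shows that no criterion in terms of $\kappa$ and the spectrum of $A$ can characterize recovery from such large priors.

## 2 Preliminaries

**Notation.** Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $t_+=\max\{t,0\}$. Throughout, $(A,B)$ is controllable with controllability index $\bar n$, every eigenvalue of $A$ has modulus greater than one, and

$$h=\log|\det A|>0 .$$

For a positive definite $P$, put $q(z)=z^\top Pz$. The sensing region is $\mathcal E(m)=\{x:q(x-m)\le1\}$, and its boundary is $\mathcal S(m)$. The ball of radius $r$ corresponds to $P=r^{-2}I$. A point $x$ is an *equilibrium* if $x-Ax\in\operatorname{im}B$.

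### 2.1 Contact Trajectories

The trajectories of length $T$ form the vector space

$$\mathcal T_T=\{(x_0,\dots,x_{T-1}):x_{k+1}-Ax_k\in\operatorname{im}B\text{ for all }k\}.$$

**Definition 2.1.** For $\mathcal I\subseteq\{0,\dots,T-1\}$, let $Z_{\mathcal I}\subseteq \mathcal T_T$ be the zero set of the map

$$x\mapsto\big(q(x_k-m)-1\big)_{k\in\mathcal I}.\tag{1}$$

Let $N_T$ be the largest size of a set $\mathcal I$ with $Z_{\mathcal I}\neq\emptyset$. The *contact rate* is $\kappa(m)=\lim_{T\to\infty}N_T/T$.

The sequence $N_T$ is subadditive, so the limit exists and equals $\inf_T N_T/T$. Copies of an optimal trajectory can be joined in $\bar n$ steps. Hence

$$\frac{N_T}{T+\bar n-1}\le\kappa(m)\le\frac{N_T}{T}.$$

In particular $1/\bar n\le\kappa\le1$, and $\kappa$ is determined to any accuracy by finitely many systems of quadratic equations.

*Remark 1.* Replacing $A$ by $A+BK$ does not change $\mathcal T_T$, and such replacements can assign the spectrum freely. Thus $h$ can be varied while $\kappa$ stays fixed.

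**Definition 2.2.** A point of $Z_{\mathcal I}$ is *regular* if the differential of (1) on $\mathcal T_T$ is surjective there. Let $N_T^{\rm reg}$ be the largest size of a set $\mathcal I$ for which $Z_{\mathcal I}$ has a regular point. Put $\kappa_{\rm reg}(m)=\limsup_T N_T^{\rm reg}/T$.

Clearly $\kappa_{\rm reg}\le\kappa$. Generic equality does not follow directly from Sard's theorem, because arbitrarily many equations share the same finitely many parameters.

**Proposition 2.3.** *Every point of every $Z_{\mathcal I}$ is regular, and hence $\kappa_{\rm reg}(m)=\kappa(m)$, in both of the following cases:*

*(a) for every $(A,B)$ and Lebesgue-almost every $(P,m)$;*

*(b) for a ball of any fixed radius and Lebesgue-almost every $(A,B,m)$.*

The proof is in Appendix A.1. The next result says that a regular trajectory can be perturbed, without losing a contact, so that its normals avoid prescribed hyperplanes.

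**Proposition 2.4.** *Suppose $Z_{\mathcal I}$ has a regular point. Given finitely many pairs $(k,v)$ with $k\in\mathcal I$ and $v\in\mathbb R^n\setminus\{0\}$, there is $x\in Z_{\mathcal I}$ with $\langle P(x_k-m),v\rangle\ne0$ for all of them.*

The proof is in Appendix A.2.

### 2.2 Threshold Search

Let $F$ be a real $d\times d$ matrix whose eigenvalues have modulus at least one. Let $c_1,\dots,c_H$ be nonzero linear functionals on $\mathbb R^d$, and let $\sigma\ge2$ be an integer.

A search proceeds in rounds $j=0,1,\dots$, and each round has queries $i=1,\dots,H$. In query $(j,i)$ the searcher uses the previous answers to choose thresholds $\beta_1\le\dots\le\beta_{\sigma-1}$. These divide $\mathbb R$ into $\sigma$ closed intervals, and the answer is one of the intervals. A vector $\theta$ with $\|\theta\|\le1$ is *$\gamma$-consistent* if $c_i(F^j\theta)$ is within distance $\gamma$ of the answer to $(j,i)$, for every query made.

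**Proposition 2.5.** *Suppose each $\theta\ne0$ is annihilated by at most $s$ of the $c_i$, and let $\rho>1$ satisfy*

$$\rho^d|\det F|<\sigma^{H-s}.\tag{2}$$

*Then there are a strategy* Cut *and a constant $C_1$ with the following property. For every $\ell$ there is $\gamma>0$ such that, whatever the answers in the first $\ell$ rounds, any two $\gamma$-consistent vectors satisfy*

$$\|F^\ell(\theta-\theta')\|\le C_1\rho^{-\ell}.$$

The proof, in Appendix A.3, adapts the potential of [10] to expanding dynamics.

## 3 Problem Formulation

The agent and its sensor obey

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=\begin{cases}1,&x_k\in\mathcal E(m),\\0,&\text{otherwise.}\end{cases}\tag{3}$$

The matrices $A,B,P$ are known, and inputs are unconstrained. A *policy* assigns to each binary word $y_{0:k}$ an input $u_k$ and estimates $\hat x_k,\hat m_k$. A *configuration* is a pair $(x_0,m)$.

Fix a nominal configuration $(x_0^*,m^*)$. An exponent $\alpha>0$ is *achievable* if there are a policy and constants $\delta_0,C>0$ such that

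$$\|(\hat x_k,\hat m_k)-(x_k,m)\|\le C\,2^{-\alpha k}\qquad\text{for all }k$$

whenever $\|(x_0,m)-(x_0^*,m^*)\|\le\delta_0$. Equivalently, the agent can maintain sets that contain $x_k$ and $m$ and have diameter $O(2^{-\alpha k})$. Let $\alpha^*$ be the supremum of the achievable exponents, with $\alpha^*=0$ if there are none.

The inputs are known, so an estimate of $x_k$ with error $\varepsilon$ gives an estimate of $x_0$ with error at most $\|A^{-k}\|\varepsilon$. Even a bounded current-state error therefore recovers $x_0$ exponentially fast, which is the guarantee sought in [13].

**Theorem (informal version of Theorem 6.2).** *For a generic sensor, $\alpha^*=(\kappa(m^*)-h)_+/(2n)$.*

*Remark 2.* The restriction to a small prior cannot be dropped. Take $B=I$, a known landmark, a ball of radius $r$, and $A=\lambda\begin{pmatrix}1&K\\0&1\end{pmatrix}$ with any $\lambda>1$. Here $\kappa=1$, and $h$ can be arbitrarily small. Let $x_0$ range over the vertical diameter of the ball. Under any policy, the initial states whose first return to the ball occurs at time $k\ge1$ form a set of length at most $2r/(kK\lambda^k)$. For large $K$ these lengths sum to less than $2r$. The remaining initial states all produce the output $1000\ldots$ and cannot be distinguished.

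## 4 Limits on Estimation under Intermittent Contact

We first show that an accurate estimator sees few output words. We then compare the number of words with the volume that each word can account for.

**Lemma 4.1.** *Fix $m^*$ and $T$, and let $N_T$ be computed at $m^*$. There is $\eta>0$ with the following property. For any policy and any $k_0$, let $\Theta$ be a set of configurations on which $\|m-m^*\|\le\eta$ and $\|\hat x_k-x_k\|\le\eta$ for all $k\ge k_0$. Then $\Theta$ produces at most $2^{k_0+1+N_T\lceil k/T\rceil}$ words $y_{0:k}$.*

*Proof.* If $|\mathcal I|>N_T$, the linear subspace $\{(x_k)_{k\in\mathcal I}:x\in\mathcal T_T\}$ misses the compact set $\mathcal S(m^*)^{\mathcal I}$, so the two are a positive distance apart. There are finitely many such $\mathcal I$. Hence there is $\varepsilon>0$ such that, in any $T$ consecutive steps, a trajectory is within $\varepsilon$ of $\mathcal S(m^*)$ at most $N_T$ times. Put $\eta=\varepsilon/(2\|A\|+3)$.

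Arrange the words produced by $\Theta$ in a binary tree. Suppose a word $y_{0:j}$ with $j\ge k_0$ has two children, and take any configuration in $\Theta$ that produces it. Some other configuration in $\Theta$ produces the same word and the opposite value of $y_{j+1}$.

These two configurations share $\hat x_j$ and $u_j$. Their vectors $x_{j+1}-m$ therefore differ by at most $(2\|A\|+2)\eta$. The segment between these vectors meets $\{q=1\}$. Thus $x_{j+1}$ is within $\varepsilon$ of $\mathcal S(m^*)$.

It follows that each path to a word $y_{0:k}$ passes at most $k_0+1+N_T\lceil k/T\rceil$ branching nodes. A binary tree with at most $b$ branching nodes on every path has at most $2^b$ leaves. ∎

**Theorem 4.2.** *The following hold for every $P$ and $m^*$.*

*(a) Every achievable exponent satisfies $h+2n\alpha\le\kappa(m^*)$.*

*(b) If $h>\kappa(m^*)$, there is $\eta>0$, depending only on $A,B,P,m^*$, such that with the landmark at $m^*$ every policy has*

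$$\limsup_{k\to\infty}\|\hat x_k-x_k\|\ge\eta\quad\text{for almost every }x_0\in\mathbb R^n .$$

*Proof.* Once $y_{0:k}$ is fixed, so are the inputs and the estimates. The state $x_k$ is then $A^kx_0$ plus a constant.

(a) Fix $T$, and let $\Theta$ be the ball of radius $\min\{\delta_0,\eta\}$ about $(x_0^*,m^*)$. Lemma 4.1 applies for large $k_0$. The configurations in $\Theta$ that produce one word $y_{0:k}$ lie in a set of $2n$-dimensional volume $O(2^{-(h+2n\alpha)k})$. Since $\Theta$ has positive volume, $h+2n\alpha\le N_T/T$. Now let $T\to\infty$.

(b) Choose $T$ with $N_T/T<h$, and take $\eta$ from Lemma 4.1. Consider the initial states whose error is at most $\eta$ from time $k_0$ on. For each $k\ge k_0$ they are covered by $O(2^{kN_T/T})$ sets of volume $O(2^{-hk})$, so they form a null set. Take the union over $k_0$. ∎

In (b) the policy may depend on $m^*$. The error floor is therefore present even when the landmark is known.

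## 5 Contact Control Synthesis

We now build a controller that attains the rate $\kappa_{\rm reg}$. It follows a periodic reference trajectory. At each contact it displaces the predicted state slightly, so that the sensor answers one threshold query.

### 5.1 The Reference Trajectory

Suppose the initial state is in error by $v$ and the landmark by $e$. At a contact at time $t$ with normal $\nu_t$, the sensor responds, to first order, to

$$c_t(v,e)=\langle\nu_t,\;A^tv-e\rangle.\tag{4}$$

We choose the reference so that no error is invisible to many contacts. Fix a nonzero $b\in\operatorname{im}B$.

**Lemma 5.1.** *Suppose $Z_{\mathcal I}\subseteq\mathcal T_T$ has a regular point at $m^*$, and let $N=|\mathcal I|$. For every $J\ge1$ there are a trajectory $\bar x$ of period $\Pi=J(T+\bar n+1)$ and a set $\mathcal C\subseteq\{\bar n+1,\dots,\Pi-1\}$ of size $JN$ with the following properties, where $\nu_t=2P(\bar x_t-m^*)$.*

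*(i) For $t\in\mathcal C$, we have $\bar x_t\in\mathcal S(m^*)$ and $\langle\nu_t,b\rangle\neq0$.*

*(ii) Each $(v,e)\ne0$ is annihilated by at most $2nN$ of the functionals $c_t$, $t\in\mathcal C$.*

*Proof.* Divide the period into $J$ blocks of length $T+\bar n+1$. In the last $T$ positions of each block we place an element of $Z_{\mathcal I}$, and we fill the gaps by controllability. For $k\in\mathcal I$, let $\mathcal C_k$ consist of the $J$ times at which entry $k$ of these elements is placed. Let $\mathcal C=\bigcup_k\mathcal C_k$.

We choose the elements block by block. For each $k\in\mathcal I$, let $t\in\mathcal C_k$ be the time in the current block, and impose the following conditions.

- We require $\langle\nu_t,b\rangle\ne0$.
- For each subset of the earlier functionals indexed by $\mathcal C_k$, including the empty one, let $W\subseteq\mathbb R^{2n}$ be its common kernel. If $W$ contains a pair $(v,e)$ with $A^tv\ne e$, we pick one such pair and require $c_t(v,e)\ne0$.

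Proposition 2.4 allows these finitely many conditions to be met together. This gives (i).

For (ii), fix $(v,e)\neq0$ and $k$. Let $t_1<t_2<\cdots$ be the times in $\mathcal C_k$ with $c_{t_i}(v,e)=0$. Let $W_i$ be the common kernel of the first $i$ of these functionals, with $W_0=\mathbb R^{2n}$. Each $W_i$ contains $(v,e)$. By construction, $\dim W_i<\dim W_{i-1}$ unless $A^{t_i}v=e$.

The dimension can drop at most $2n-1$ times. The equality $A^tv=e$ holds for at most one $t$, because $A^t-A^{t'}$ is invertible for $t\ne t'$. So there are at most $2n$ times $t_i$. Summing over $k$ gives (ii). ∎

### 5.2 The Controller

We allow a disturbance in this subsection, so that

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad\|w_k\|\le\omega,$$

where $\omega$ is known. The model (3) is the case $\omega=0$.

Let $\alpha>0$ satisfy $h+2n\alpha<\kappa_{\rm reg}(m^*)$. Choose $T$ and $\mathcal I$, and then $J$, so that Lemma 5.1 applies and

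$$(h+2n\alpha)\,\Pi<(J-2n)N.$$

Put $F=\operatorname{diag}(A^\Pi,I)$. Some $\rho>2^{\alpha\Pi}$ then satisfies (2) with $d=2n$, $\sigma=2$, $H=JN$ and $s=2nN$.

Let Cut be the strategy of Proposition 2.5 for the functionals (4), taken in time order. Choose $\ell$ so large that, with $\Lambda=\ell\Pi$,

$$C_1\rho^{-\ell}\le\tfrac12\,2^{-\alpha\Lambda}.\tag{5}$$

Let $\gamma$ be the corresponding margin.

The algorithm runs in epochs of length $\Lambda$, and its clock $t$ restarts in each epoch. It maintains a prediction $z_{t+1}=Az_t+Bu_t$ and reports the estimates $(z_t,\hat m)$. The constants $\delta_0$ and $C_0$ are fixed in the proof of Theorem 5.2.

**Algorithm 1: ContactLocalize**

Initialize $(\hat x,\hat m)\leftarrow(x_0^*,m^*)$ and $\delta\leftarrow\delta_0$. Then repeat the following steps.

1. Set $z_0\leftarrow\hat x$ and restart Cut. Apply the least-norm inputs that give $z_{\bar n}=\bar x_{\bar n}$.
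2. For $t=\bar n+1,\dots,\Lambda$, choose $u_{t-1}$ so that
$$z_t=\bar x_t+A(z_{t-1}-\bar x_{t-1})+s_tb.\tag{6}$$
   - If $(t\bmod\Pi)\notin\mathcal C$, take $s_t=0$.
   - Otherwise obtain the next threshold $\beta$ from Cut, and take for $s_t$ the solution nearest zero of
$$q(z_t-\hat m)=1-\delta\beta.\tag{7}$$
   Give Cut the answer $(-\infty,\beta]$ if $y_t=1$, and $[\beta,\infty)$ if $y_t=0$.
3. Pick a $\gamma$-consistent $\hat\theta$ and set $(\hat x,\hat m)\leftarrow(z_\Lambda,\hat m)+\delta F^\ell\hat\theta$.
4. Set $\delta\leftarrow\max\{2^{-\alpha\Lambda}\delta,\;C_0\omega\}$.

Equation (6) can be realized because it gives $z_t-Az_{t-1}\in\operatorname{im}B$. The rule is causal because the threshold for time $t$ depends only on earlier measurements.

**Theorem 5.2.** *Let $\alpha>0$ and $h+2n\alpha<\kappa_{\rm reg}(m^*)$. There are $\delta_0,\omega_0,C>0$ such that the following holds whenever $\omega\le\omega_0$ and $\|(x_0,m)-(x_0^*,m^*)\|\le\delta_0$.* ContactLocalize *is well defined, keeps the state bounded, and achieves*

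$$\|(\hat x_k,\hat m_k)-(x_k,m)\|\le C\,(2^{-\alpha k}+\omega)\qquad\text{for all }k.$$

*Proof.* We will take $C_0\ge1$ and $\omega_0=\delta_0/C_0$, so that $C_0\omega\le\delta\le\delta_0$ throughout. Constants in $O(\cdot)$ may depend on the data fixed above, but not on $\delta_0$, $C_0$, $\omega$ or the epoch.

We show by induction that, at the start of each epoch and in its own clock,

$$(x_0-\hat x,\;m-\hat m)=\delta\theta\quad\text{for some }\theta=(v,e)\text{ with }\|\theta\|\le1.\tag{8}$$

This holds in the first epoch. Assume it holds in the current one. Then $\|\hat m-m^*\|\le2\delta_0$.

*The prediction stays near the reference.* Consider (7) at a contact time. When $z_{t-1}=\bar x_{t-1}$, $\hat m=m^*$ and $\delta\beta=0$, it has the solution $s_t=0$. The derivative in $s_t$ there is $\langle\nu_t,b\rangle\ne0$. Moreover, Cut uses only finitely many thresholds in $\ell$ rounds. The implicit function theorem and induction on $t\le\Lambda$ now show that, for small $\delta_0$, every equation (7) is solvable and

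$$z_t-\bar x_t=O(\delta_0)\qquad(\bar n\le t\le\Lambda).\tag{9}$$

*The answers are nearly correct.* By (8),

$$x_t-m=(z_t-\hat m)+\delta(A^tv-e)+O(\omega).$$

At a contact time, (9) gives $2P(z_t-\hat m)=\nu_t+O(\delta_0)$. Expanding $q$ and using (7), we obtain

$$\frac{q(x_t-m)-1}{\delta}=\langle\nu_t,A^tv-e\rangle-\beta+O(\delta_0+1/C_0).$$

If $t=j\Pi+t'$ with $t'\in\mathcal C$, the inner product equals $c_{t'}(F^j\theta)$. Choose $\delta_0$ small and $C_0$ large enough that the last term is at most $\gamma$ in absolute value. Then the true $\theta$ is $\gamma$-consistent. In particular, Step 3 can be carried out.

*The error contracts.* At the end of the epoch,

$$(x_\Lambda,m)=(z_\Lambda,\hat m)+\delta F^\ell\theta+O(\omega).$$

By Proposition 2.5 and (5), the error after Step 3 is at most $\delta\big(\tfrac122^{-\alpha\Lambda}+O(1/C_0)\big)$. For large $C_0$ this is at most $2^{-\alpha\Lambda}\delta$, which proves (8) for the next epoch.

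After $j$ epochs, $\delta=\max\{2^{-\alpha\Lambda j}\delta_0,C_0\omega\}$. Within an epoch the error is $O(\delta)$, so the stated bound follows. Finally, (9) shows that all epochs start from a bounded set of estimates. The predictions, and hence the states, remain bounded. ∎

## 6 Combining the Bounds

We first identify two regimes in which the contact rate is explicit and no exceptional set is needed. Write $\mathcal R_g=\operatorname{im}[B,AB,\dots,A^{g-1}B]$.

**Proposition 6.1.** *(a) We have $\kappa(m)=1$ if and only if $\mathcal E(m)$ contains an equilibrium. In that case $\kappa_{\rm reg}(m)=1$.*

*(b) Suppose that*

$$m-A^gm\notin\mathcal R_g\qquad(1\le g<\bar n).\tag{10}$$

*Then there is $\varepsilon_1>0$ such that any two times at which a trajectory is within $\varepsilon_1$ of $m$ are at least $\bar n$ apart. For a sensing ball of radius $r\le\varepsilon_1$, we have $\kappa(m)=\kappa_{\rm reg}(m)=1/\bar n$.*

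The proof is in Appendix A.4. Condition (10) excludes only finitely many proper subspaces of landmarks.

**Theorem 6.2.** *Let $(A,B)$ be controllable, with all eigenvalues of $A$ of modulus greater than one. The optimal local exponent is*

$$\boxed{\;\alpha^*=\frac{\big(\kappa(m^*)-\log|\det A|\big)_+}{2n}\;}$$

*whenever $\kappa_{\rm reg}(m^*)=\kappa(m^*)$. This includes the following cases, for every $x_0^*$:*

*(a) every such $(A,B)$ and almost every $(P,m^*)$;*

*(b) a ball of any fixed radius and almost every such $(A,B,m^*)$;*

*(c) every sensing region $\mathcal E(m^*)$ that contains an equilibrium, where $\kappa=1$;*

*(d) every $m^*$ satisfying (10) and every sufficiently small ball, where $\kappa=1/\bar n$.*

*Proof.* Theorems 4.2(a) and 5.2 give

$$\frac{(\kappa_{\rm reg}(m^*)-h)_+}{2n}\le\alpha^*\le\frac{(\kappa(m^*)-h)_+}{2n}.$$

The two rates agree in the listed cases by Propositions 2.3 and 6.1. ∎

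We now turn to the objective of [13]. Say that $x_0$ is *locally recoverable* if, under some policy, some estimates computed from $y_{0:k}$ converge to $x_0$ for every configuration in a neighborhood of $(x_0^*,m^*)$. This places no bound on the current-state error, so Theorem 4.2 does not apply.

**Theorem 6.3.** *(a) Suppose $\mathcal E(m^*)$ contains an equilibrium. Then $x_0$ is locally recoverable if $|\det A|<2$, and is not if $|\det A|>2$.*

*(b) Suppose $m^*$ satisfies (10). There is $r_0>0$, depending on $A,B,m^*$, such that the following holds for every sensing ball of radius $r\le r_0$. The state $x_0$ is locally recoverable if $|\det A|^{\bar n}<2$, and is not if $|\det A|^{\bar n}>2$.*

*In the positive cases the convergence is exponential.*

*Proof.* The positive statements follow from Theorem 6.2.

For the negative statements, fix a policy and put the landmark at $m^*$. Call a word $y_{0:k}$ *positive* if $y_k=1$ and some $x_0$ produces it. Give such a word the weight $2^{-hk}$. The initial states that produce it have volume at most $\operatorname{vol}\mathcal E(m^*)$ times its weight.

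It suffices to show that the total weight is finite. The Borel–Cantelli lemma then implies that almost every $x_0$ produces only finitely many ones. There are countably many such output sequences, and along each the estimates have at most one limit. So the estimates converge to $x_0$ only on a null set.

In (a), at most $2^k$ positive words end at time $k$, and $h>1$. The total weight is finite.

In (b), we have $2^{h\bar n}>2$, so we can choose $T$ with

$$\vartheta:=\sum_{j\ge1}2^{-h\bar nj}+\sum_{t>T}2^{-ht}<1.$$

Choose $r_0$ so that $(1+\|A^t\|)r_0\le\varepsilon_1$ for all $t\le T$.

Fix a positive word ending at time $k$, and continue it with zeros. Let $z$ be the trajectory with $z_0=m^*$ driven by the resulting inputs $u_k,u_{k+1},\dots$. Suppose some initial state produces the word and has its next one at time $k+t$, with $t\le T$. Then $z_t-x_{k+t}=A^t(m^*-x_k)$, so $\|z_t-m^*\|\le\varepsilon_1$.

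By Proposition 6.1(b), these values of $t$, together with $0$, are at least $\bar n$ apart. Hence the positive extensions with exactly one more $1$ have total weight at most $\vartheta$ times that of the given word. The total weight is therefore at most $(1-\vartheta)^{-1}\sum_{k\ge0}2^{-hk}<\infty$. ∎

## 7 Examples

Consider a unit sensing disc and the single-input systems

$$A=\begin{pmatrix}0&1\\a_0&a_1\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$

Their trajectories are exactly the sequences $x_k=(\xi_k,\xi_{k+1})$ with $\xi$ arbitrary. The input $u_k$ sets $\xi_{k+2}$.

**A staircase of thresholds.** Put $D=m_2-m_1$. By symmetry we may assume $D\ge0$. The equilibria form the diagonal, so $\kappa=1$ exactly when $D\le\sqrt2$.

Let $D>\sqrt2$. At a contact, $x_k-m=(p_k,\pm\sqrt{1-p_k^2})$ for some $|p_k|\le1$. A contact at the next step requires the minus sign and

$$p_{k+1}=f(p_k):=D-\sqrt{1-p_k^2}\le1 .$$

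The function $f$ is even, positive, and increasing on $[0,1]$, and $f(p)\ge p+D-\sqrt2$. So a longest run of contacts starts at $p=0$. Its length is $L=\min\{j:f^j(0)>1\}$.

Runs separated by one idle step involve disjoint variables $\xi_j$, so they can be chosen independently. Therefore

$$\kappa=\frac{L}{L+1}.$$

As $D$ decreases to $\sqrt2$, the length $L$ passes through every positive integer. Except at the breakpoints where $f^{L-1}(0)=1$, the contact equation at time $k$ has nonzero derivative in $\xi_{k+1}$. The differential of (1) is then triangular and surjective, so Theorem 6.2 applies.

| Landmark offset | $\kappa$ | Critical value of $\lvert\det A\rvert$ |
|---|---|---|
| $D>2$ | $1/2$ | $2^{1/2}$ |
| $1+1/\sqrt2<D<2$ | $2/3$ | $2^{2/3}$ |
| $8/5<D<1+1/\sqrt2$ | $3/4$ | $2^{3/4}$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $D\le\sqrt2$ | $1$ | $2$ |

**Recovering the initial state but not the current state.** An agent that accepts a fixed resolution can exploit near-contacts, which stop being informative as the error shrinks.

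**Theorem 7.1.** *Let $a_0=-1.43$ and $a_1=2.4$, so that $A$ has eigenvalues $1.1$ and $1.3$. There are open balls $X_0,M\subset\mathbb R^2$ with the following properties.*

*(a) One policy keeps $\|\hat x_k-x_k\|$ uniformly bounded on $X_0\times M$, and so recovers $x_0$ exponentially fast.*

*(b) For every policy and every $m\in M$, the error $\|\hat x_k-x_k\|$ fails to tend to zero for almost every $x_0$.*

*Proof.* Let $\varphi_t(\theta)$ be the first coordinate of $A^t\theta$. For $\theta\ne0$ it is a nontrivial combination of $1.1^t$ and $1.3^t$, so it vanishes for at most one $t$.

Since $1.43^3<3$, we can choose $J$ with $1.43^{3J}<3^{J-1}$. Apply Proposition 2.5 with $d=2$, $F=A^{3J}$, $c_i=\varphi_{3i}$ for $1\le i\le J$, $s=1$ and $\sigma=3$. Choose $\ell$ with $C_1\rho^{-\ell}\le1$, and let $\gamma$ be the margin.

Fix a small $\delta>0$ and assume $\|m-(-1,1)\|\le\delta^2$. At the start of an epoch, suppose $x_0=\hat x+\delta\theta$ with $\|\theta\|\le1$. Let $z_t=(\zeta_t,\zeta_{t+1})$ be the prediction from $z_0=\hat x$, so that $\xi_t=\zeta_t+\delta\varphi_t(\theta)$.

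For $j=1,\dots,J\ell$, obtain thresholds $\beta_1\le\beta_2$ from Cut. Use the inputs $u_{3j-3},u_{3j-2},u_{3j-1}$ to set

$$(\zeta_{3j-1},\zeta_{3j},\zeta_{3j+1})=\Big(-1,\;-\delta\beta_2,\;1+\sqrt{2\delta(\beta_2-\beta_1)}\Big).$$

Direct expansion gives

$$\begin{aligned}\|x_{3j-1}-m\|^2-1&=2\delta\big(\beta_2-\varphi_{3j}(\theta)\big)+O(\delta^2),\\ \|x_{3j}-m\|^2-1&=2\delta\big(\varphi_{3j}(\theta)-\beta_1\big)+O(\delta^{3/2}).\end{aligned}$$

Answer $[\beta_2,\infty)$ if $y_{3j-1}=1$. Otherwise answer $(-\infty,\beta_1]$ if $y_{3j}=1$, and $[\beta_1,\beta_2]$ if both bits are zero. The answer is available before $u_{3j}$ is chosen, so the rule is causal.

Each answer is correct to within $O(\sqrt\delta)$, which is at most $\gamma$ for small $\delta$. At time $\Lambda=3J\ell$, pick a $\gamma$-consistent $\hat\theta$. The estimate $z_\Lambda+\delta F^\ell\hat\theta$ has error at most $\delta$, so the next epoch can start with the same $\delta$.

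Let $X_0$ be any ball of radius $\delta$. Let $M$ be a ball inside $\{m:\|m-(-1,1)\|<\delta^2,\ m_2-m_1>2\}$. Then (a) holds. On $M$ we have $\kappa=1/2<\log1.43$, so (b) follows from Theorem 4.2(b). ∎

## 8 Conclusion

For controllable linear systems with all modes unstable, the local capacity of a generic ellipsoidal proximity sensor is its contact rate. This number fixes both the tolerable instability and the optimal error exponent. It depends on where the landmark lies relative to the actuation, and it can be as small as $1/\bar n$ bits per step.

Several questions remain open. We have not quantified the admissible prior or the running time of the controller. We have not treated sensors with $\kappa_{\rm reg}<\kappa$, or subexponential convergence when $h=\kappa$. For recovery of $x_0$ alone, we determined the threshold only in the two regimes of Theorem 6.3, and Theorem 7.1 shows that elsewhere it can exceed the contact rate.

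## A Proofs of Propositions

### A.1 Proof of Proposition 2.3

We find one diagonal quadric near which no complex quadric has an irregular contact trajectory. Step 2 uses the unique-leading-term method from the construction of superregular matrices [1]; see also [5]. Step 4 is in the spirit of nondegeneracy with respect to Newton polyhedra [6].

**Step 1: reduction.** By Brunovský's theorem [3], changes of coordinates and a state feedback turn a controllable pair into $p=\operatorname{rank}B$ shift registers of lengths $n_1,\dots,n_p$. Feedback does not change $\mathcal T_T$. In the new coordinates, the trajectories are therefore exactly

$$x_k=(\xi_{a,k+i})_{1\le a\le p,\ 0\le i<n_a},$$

with free variables $\xi_{a,j}$.

There are countably many pairs $(T,\mathcal I)$, so we fix one, with $\mathcal I\ne\emptyset$. Call a complex polynomial $Q$ of degree at most two on $\mathbb C^n$ *bad* if there are a complex $\xi$ and $\lambda\in\mathbb C^{\mathcal I}\setminus\{0\}$ with

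$$Q(x_k)=0\quad(k\in\mathcal I),\qquad\sum_{k\in\mathcal I}\lambda_k\nabla_\xi\,Q(x_k)=0.\tag{11}$$

By Chevalley's theorem, a projection of a constructible set is constructible. So the set of bad polynomials is constructible. It is therefore either dense in the Euclidean topology or contained in a proper algebraic subset.

We will exhibit a polynomial $Q_*$ that is not a limit of bad ones. The real bad polynomials then form a null set. Badness is invariant under scaling, and $(t,P,m)\mapsto t\,(q(\cdot-m)-1)$, for $t>0$, is a diffeomorphism onto an open set of real quadratics. This will prove (a).

**Step 2: choice of $Q_*$.** Let

$$Q_*(x_k)=\sum_{a,i}c_{a,i}\,\xi_{a,k+i}^2-1.$$

Introduce an extra index $*$ with $\xi_*=1$. Then $Q_*(x_k)=\sum_g\Gamma_{kg}\xi_g^2$, where $g$ ranges over $*$ and the pairs $(a,j)$. Here $\Gamma_{k*}=-1$, and $\Gamma_{k,(a,j)}=c_{a,j-k}$ if $0\le j-k<n_a$. All other entries are zero.

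We claim that the $c_{a,i}$ can be chosen nonzero so that *every square submatrix of $\Gamma$ whose support contains a perfect matching is nonsingular*. It suffices to show that each such determinant is a nonzero polynomial in the $c_{a,i}$.

First suppose that column $*$ is absent. Give column $g=(a,j)$ the key $K_g=pj+a$. Keys are distinct, and a smaller key never has a larger $j$. Give the variable $c_{a,i}$ the weight $(pi+a)^2$, so that entry $(k,g)$ has weight $(K_g-pk)^2$. We show that the perfect matching of least weight is unique. Its monomial then cannot cancel.

Suppose two least-weight matchings first differ at row $k$. Let them match $k$ to $g=(a,j)$ and to $g'=(a',j')$ respectively, with $K_g<K_{g'}$. The second matching pairs $g$ with a row $k'>k$. Since

$$j'-n_{a'}<k<k'\le j\le j',$$

the entry $(k',g')$ is in the support. Replacing $(k,g'),(k',g)$ by $(k,g),(k',g')$ changes the weight by $-2p(k'-k)(K_{g'}-K_g)<0$. This is a contradiction.

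If column $*$ is present, expand the determinant along it. By the case just treated, at least one cofactor is a nonzero polynomial. Under the grading $\deg c_{a,i}=i$, the cofactor of row $k$ is homogeneous of degree $k$ plus a constant. Different cofactors therefore cannot cancel. This proves the claim, and we fix such coefficients.

**Step 3: null vectors.** No nonzero submatrix $G$ of $\Gamma$ has both a left and a right null vector with all entries nonzero.

To see this, recall König's theorem: the largest size of a matching in the support equals the smallest number of rows and columns that cover it. By Step 2 this number is the rank of $G$. Deleting a row or column that belongs to a smallest cover therefore lowers the rank. But the two null vectors would express every row, and every column, as a combination of the others. No deletion could then lower the rank.

**Step 4: $Q_*$ is not a limit of bad polynomials.** Suppose bad polynomials $Q$ tend to $Q_*$, with witnesses $\xi,\lambda$ as in (11). We suppress the sequence index. The witnesses may be unbounded, so we compare their scales.

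Let $\Omega_k$ be the support of row $k$ of $\Gamma$, and put $s_k=\max_{g\in\Omega_k}|\xi_g|\ge1$. Normalize $\lambda$ so that $\max_k|\lambda_k|s_k=1$. Then (11) gives

$$\sum_g\Gamma_{kg}\xi_g^2=o(s_k^2)\quad(k\in\mathcal I),\qquad \xi_g\sum_k\lambda_k\Gamma_{kg}=o(1)\quad(g\ne*).\tag{12}$$

Pass to a subsequence on which the maximum is attained at a fixed $k_0$, and put $s=s_{k_0}$. We may assume that the limits

$$\tau_k=\lim s_k/s,\qquad\mu_k=\lim\lambda_ks,\qquad\chi_g=\lim\xi_g/s$$

all exist, possibly with the value $\infty$. Define

$$R=\{k:0<\tau_k<\infty,\ \mu_k\ne0\},\qquad \Omega=\Big\{g\in\bigcup_{k\in R}\Omega_k:\chi_g\ne0\Big\}.$$

The numbers $\mu_k$ for $k\in R$ and $\chi_g$ for $g\in\Omega$ are finite and nonzero. Let $G$ be the submatrix of $\Gamma$ with rows $R$ and columns $\Omega$. It is nonzero, since $k_0\in R$ and $|\chi_g|=1$ for some $g\in\Omega_{k_0}$.

Dividing the first relation in (12) by $s^2$ shows that $(\chi_g^2)_{g\in\Omega}$ is a right null vector of $G$.

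Next let $g\in\Omega\setminus\{*\}$. Every row $k$ with $g\in\Omega_k$ has $\tau_k\ge|\chi_g|>0$. If $\tau_k=\infty$, then $\mu_k=0$, because $|\lambda_k|s\le s/s_k$. The second relation in (12) therefore gives $\sum_{k\in R}\mu_k\Gamma_{kg}=0$.

If $*\in\Omega$, the same equation holds for $g=*$. Indeed, $\sum_{g\in\Omega}(\mu^\top G)_g\chi_g^2=0$, and all terms with $g\ne*$ vanish.

So $(\mu_k)_{k\in R}$ is a left null vector of $G$. This contradicts Step 3 and proves (a).

**Step 5: balls.** Fix $r$ and the dimensions of $B$. Let $\mathcal N$ be the set of triples $(A,B,m)$ for which some $Z_{\mathcal I}$ has an irregular point. It is a countable union of semialgebraic sets, so it is measurable.

For invertible $W$, the ball problem for $(WAW^{-1},WB,Wm)$ is the problem for $(A,B,m)$ with $P=W^\top W/r^2$. The map $W\mapsto W^\top W$ is a submersion, so it pulls null sets back to null sets. By (a) and Fubini's theorem, there is a $W$ such that $(WAW^{-1},WB,Wm)\notin\mathcal N$ for almost every $(A,B,m)$. This change of variables is linear and invertible, and it preserves the standing assumptions. Hence $\mathcal N$ is null. ∎

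### A.2 Proof of Proposition 2.4

Let $x$ be a regular point. Let $Z^{\mathbb C}$ be the zero set of (1) in the complexification of $\mathcal T_T$, with all forms extended bilinearly. By the holomorphic implicit function theorem, $Z^{\mathbb C}$ near $x$ is a graph over a polydisc. The real points of the polydisc parametrize a neighborhood $U$ of $x$ in $Z_{\mathcal I}$.

A finite product of nonzero analytic functions on $U$ is nonzero. It therefore suffices to show, for a single pair $(k,v)$, that $\psi(x')=v^\top P(x'_k-m)$ does not vanish identically on $U$. If it did, it would vanish on $Z^{\mathbb C}$ near $x$.

There are real points $x_k'\in\mathcal S(m)$ arbitrarily close to $x_k$ with $v^\top P(x_k'-m)\ne0$. Fix a nonzero real $b\in\operatorname{im}B$. Extend such a point forward and backward by

$$\begin{aligned}x'_{j+1}&=x_{j+1}+A(x'_j-x_j)+s_{j+1}b&&(j\ge k),\\ x'_{j-1}&=x_{j-1}+A^{-1}(x'_j-x_j)+s_{j-1}A^{-1}b&&(j\le k).\end{aligned}$$

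Any complex numbers $s_j$ give a complex trajectory. Put $s_j=0$ for $j\notin\mathcal I$. For $j\in\mathcal I\setminus\{k\}$, let $s_j$ be a root of least modulus of $q(x_j'-m)=1$.

This equation is quadratic in $s_j$, with the fixed positive leading coefficient $q(b)$ or $q(A^{-1}b)$. By induction on $|j-k|$, its constant term tends to zero as $x_k'\to x_k$, and hence so does $s_j$. We obtain points of $Z^{\mathbb C}$ arbitrarily close to $x$ at which $\psi\ne0$, a contradiction. ∎

### A.3 Proof of Proposition 2.5

Put $G=\rho F$. The spectral radius of $G^{-1}$ is less than one, so some Euclidean norm has a unit ball $\mathcal D$ with $\mathcal D\subseteq G\mathcal D$. In this proof we measure lengths in that norm, which affects only constants. For a nonempty compact convex set $K$, put $\Phi(K)=\operatorname{vol}(K+\mathcal D)$. Since $GK+\mathcal D\subseteq G(K+\mathcal D)$,

$$\Phi(GK)\le|\det G|\,\Phi(K).\tag{13}$$

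**The strategy.** During round $j$, let $K$ be the image under $G^j$ of the set of $0$-consistent vectors. Query $(j,i)$ cuts $K$ by level sets of $c_i$. Cut chooses the levels that divide $K+\mathcal D$ into $\sigma$ parts of equal volume. If $K$ is empty, it sets all thresholds to zero.

**One query.** Let $K'\subseteq K$ be the new set, and assume it is nonempty. Then $K'+\mathcal D$ is covered by one of the $\sigma$ parts and by at most two slabs of $K+\mathcal D$ of unit thickness.

Let $w$ be the width of $K+\mathcal D$ in the direction of $c_i$. Every section normal to this direction has area at most $d\,\Phi(K)/w$, because the body contains two cones over the section whose heights sum to $w$. Thus

$$\Phi(K')\le\min\Big\{1,\ \frac1\sigma+\frac{2d}{w}\Big\}\,\Phi(K).\tag{14}$$

This estimate follows [10, Lemma 2.1].

**One round.** By (2), $H>s$. On the unit sphere, the $(s+1)$-st smallest of the numbers $|c_i(v)|/\|c_i\|$ is a continuous positive function of $v$. Let $g>0$ be its minimum. By (2), we can choose $R$ so large that

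$$|\det G|\Big(\frac1\sigma+\frac{2d}{gR}\Big)^{H-s}\le1.$$

Suppose the set $K$ at the end of a round contains a segment of length $R$. That segment was present throughout the round, so $w\ge gR$ in at least $H-s$ queries. By (13) and (14), the next round starts with a potential no larger than the one this round started with.

Otherwise $K$ has diameter less than $R$. The next round then starts with potential at most $|\det G|\operatorname{vol}((R+1)\mathcal D)$.

The potential at the start of a round is therefore bounded, uniformly over rounds and answers. The set $K+\mathcal D$ contains at least $\tfrac12\operatorname{diam}K$ translates of $\mathcal D$ with disjoint interiors, so the diameters are bounded too. Hence, for some $C'>0$, the image under $F^\ell$ of the $0$-consistent set after $\ell$ rounds has diameter at most $C'\rho^{-\ell}$.

**The margin.** Fix $\ell$ and a sequence of answers. The $\gamma$-consistent sets are compact, and they decrease to the $0$-consistent set as $\gamma\downarrow0$. For small $\gamma$ they are therefore empty, or their images under $F^\ell$ have diameter at most $2C'\rho^{-\ell}$. There are finitely many sequences of answers, so one $\gamma$ serves for all of them. Take $C_1=2C'$. ∎
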